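\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath}
\newtheorem{result}{Result}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{The Negotiation Problem with Strategic Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the negotiation model of Baybusinov, Fenoaltea and Zhang, $m$ players with independent, uniformly random rankings of $N$ alternatives take turns to make proposals until one alternative has been proposed by all. Proposing in order of preference was argued to be optimal. We show that it is not, when proposals are public and freely chosen, and we find how far it can be improved for fixed $m$ and $N\to\infty$. Against one sincere opponent, the smallest attainable average rank is asymptotic to $\sqrt{\pi N/10}$. We obtain the exact constant for every $m$, with a matching lower bound for all strategies. A lone player gains a factor of order $m$ but cannot change the scale $N^{1-1/m}$. A coalition of $k\geq2$ players facing sincere opponents reaches the scale $N^{1-1/k}$, and we find this constant too. Finally, every two-player equilibrium is asymptotically within a factor two of the ground state, while three or more players have approximate Nash equilibria with average rank of order $N$.
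\end{abstract}

\begin{highlights}
\item With public, freely chosen proposals and large $N$, sincere negotiation is not a Nash equilibrium.
\item We find an asymptotically optimal reply to any fixed number of sincere players.
\item Against sincere players, a lone player can change only the constant, while a coalition changes the exponent.
\end{highlights}

\end{frontmatter}

\section{Introduction}

A negotiator learns something from every proposal she hears. She can use it to delay a concession, or to make concessions that nobody is likely to take up. How much can she gain in this way?

We answer this question in the model of Baybusinov, Fenoaltea and Zhang \cite{BFZ}. Each of $m$ players ranks $N$ alternatives at random, and the rank of the final agreement is her \emph{energy}. The players propose alternatives from the top of their lists downwards until one has been proposed by everybody. We call this behaviour \emph{sincere}. For large $N$, the average energy per player in the sincere solution and in the ground state, which minimizes the total energy, are respectively \cite{BFZ}
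\begin{equation}\label{known}
\frac{m+1}{2m}\,\Gamma\Big(1+\frac1m\Big)N^{1-1/m}
\quad\text{and}\quad
g_mN^{1-1/m},\qquad g_m=\frac{m!^{1/m}}{m}\,\Gamma\Big(1+\frac1m\Big).
\end{equation}
In \cite{BFZ} the sincere solution is presented as a Nash equilibrium, and the sincere strategy is argued to be optimal for each player. The lists are private, however, so nobody can check that a player follows hers.

The sincere rule is a version of the fallback bargaining of Brams and Kilgour \cite{BK}, who studied misrepresentation by players who know each other's lists. Related games, in which rejected offers are withdrawn, have been solved under complete information \cite{Anbarci,EHK} and for uninformed players who guard against the worst case \cite{EHK}. For random private lists, the closest result supports sincerity. Majumdar and Sen \cite{MS} proved that, with independent uniform lists handed in simultaneously, truth-telling is an equilibrium of every rule that treats the alternatives symmetrically and in which a winner still wins when moved up one place in a list. The sincere rule has both properties. Any gain of a lone player must therefore come from listening during the negotiation. The effect of one strategic player has been quantified in the random Stable Marriage Problem \cite{Kupfer}, but to our knowledge not in the present model.

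Section 2 describes the game and treats two players. Section 3 finds the best reply to $m-1$ sincere players for large $N$, proves its optimality, and then turns to coalitions and equilibria. Section 4 concludes.

\section{Strategic Negotiation Model}

The lists are independent, uniformly random permutations, and each player knows only her own. The players speak in a fixed cyclic order. On her turn, a player must publicly propose an alternative that she has not proposed before. The game ends as soon as some alternative has been proposed by all. Proposals are thus binding, and the only freedom we add to \cite{BFZ} is the choice of what to propose.

A strategy may depend on the player's list, on all earlier proposals and on private coins. Each player minimizes her average energy $\overline{\epsilon}$, where energies take the values $1,\dots,N$. A strategy profile is an \emph{$\eta$-equilibrium} if nobody can lower her average energy by more than $\eta$ by deviating alone. The case $\eta=0$ is a Nash equilibrium. All limits are for $N\to\infty$ with $m$ fixed, unless stated otherwise.

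From the point of view of a player A, an \emph{offer} is an alternative that all the others have proposed. The game can end in two ways. Either A \emph{accepts} an offer by proposing it, or she is \emph{caught}: one of her earlier proposals becomes an offer.

\subsection{Best Reply Solution}

Let A move first against a sincere player B, let $N\geq5$, and label the alternatives by their energy for A. Suppose that the game opens as follows:
\[
\text{A}:1,\qquad \text{B}:N,\qquad \text{A}:2,\qquad \text{B}:3 .
\]
A sincere A now accepts $3$. She could instead propose $4$, and accept $3$ on her next turn if the game is still open. If she is caught in between, her energy is uniform on $\{1,2,4\}$, with mean $7/3<3$. So sincere play is not a Nash equilibrium.

The example suggests a rule. After $t$ turns, being caught costs A about $t/2$, whereas a sincere player accepts offers of energy $t$. So let A accept an offer at her $t$-th turn only if its energy is at most $t/2$. Otherwise she proposes her best alternative that nobody has proposed.

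Measure energies and times in units of $\sqrt N$. For large $N$, the pairs $(x,b)$ of energies for A and B form a Poisson process of unit density. If $x<b$, then A proposes the alternative first, and it closes the game at time $b$. Otherwise it closes the game at time $2x$. The points with closing time at most $u$ fill the region
\[
\{b\leq u\}\cap\big(\{x\leq u/2\}\cup\{x<b\}\big).
\]
Its area is $5u^2/8$, and the integrals of $x$ and $b$ over it are $5u^3/24$ and $17u^3/48$. Hence the game outlasts $u$ with probability $e^{-5u^2/8}$, and its mean duration is $\sqrt{2\pi/5}$. Differentiating in $u$, we see that a game ending at time $u$ has mean energies $u/2$ and $17u/20$. This gives
\begin{equation}\label{two}
\overline{\epsilon_A}\sim\sqrt{\frac{\pi N}{10}}\approx0.560\sqrt N,
\qquad
\overline{\epsilon_B}\sim\frac{17}{10}\sqrt{\frac{\pi N}{10}}\approx0.953\sqrt N .
\end{equation}
Section 3.1 justifies the passage to the limit, and Section 3.2 proves that no strategy gives A a smaller constant.

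By \eqref{known}, sincere play gives each player $0.665\sqrt N$ and the ground state gives $0.627\sqrt N$. Player A thus does better than in the ground state, while the total energy rises by about $14\%$ over its sincere value.

\subsection{Equilibrium Solutions}

Although it is not a best reply, the sincere strategy protects a player against any single opponent. Let A be sincere and let B be arbitrary. If A gets a $t$-th turn, then B has proposed at least $t-1$ alternatives that A has not. Given the history and the list of B, the next proposal of A is uniform among those she has not made. It therefore ends the game with probability at least $(t-1)/N$. Her energy is at most her number of turns, so
\[
\overline{\epsilon_A}\leq\sum_{t\geq0}e^{-t(t-1)/(2N)}\leq 2+\sqrt{\frac{\pi N}{2}} .
\]
Either player can deviate to the sincere strategy, and $g_2=\sqrt{\pi/8}$. We obtain the following.

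\begin{result}\label{r1}
For $m=2$, each player has average energy at most $\sqrt{\pi N/2}+2+\eta$ in every $\eta$-equilibrium. If $\eta=o(\sqrt N)$, the average total energy is at most $2+o(1)$ times that of the ground state.
\end{result}

\section{Strategic negotiation model for $m$ players}

We use one standard fact repeatedly. Draw independent, uniformly random subsets of fixed sizes from given sets of alternatives. For each alternative $i$, let $I_i\in\{0,1\}$ be a nondecreasing function of the indicators that $i$ belongs to these subsets. The variables $I_i$ are negatively associated \cite{JP}. In particular,
\begin{equation}\label{NA}
\operatorname{Cov}(I_i,I_{i'})\leq0\quad(i\neq i'),
\qquad
P(\text{all }I_i=0)\leq\exp\Big(-\sum_i\E I_i\Big).
\end{equation}

\subsection{Best Reply Solution}

Let A face $n=m-1$ sincere players, from any position in the speaking order. We again label the alternatives by their energy for A. \emph{Step} $t$ consists of her $t$-th proposal $a_t$ and the next $n$ proposals. Before step $t$, each sincere player has made $t-1$ or $t$ proposals. Put $L=N^{1-1/m}$, so that $L^m=N^n$ and $L=o(N)$.

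Define $\alpha\in(0,1)$ and $\kappa$ by
\begin{equation}\label{alpha}
(1-\alpha)^m=\binom m2\alpha^2,
\qquad
\kappa=\alpha+\frac{(1-\alpha)^m}{m}=\alpha+\frac{n\alpha^2}{2}.
\end{equation}
The root is unique, since one side of the equation decreases and the other increases. For $m=2$ it is $1/2$. Consider the following \emph{patient strategy}.
\begin{quote}
At step $t$, accept the best offer if its energy is at most $\alpha t$. Otherwise propose the best alternative that nobody has proposed. If there is none, make any allowed proposal.
\end{quote}

Represent each alternative by its energies $(x,b_1,\dots,b_n)$ for A and for the others, divided by $L$. In a random list, $q$ given alternatives take $q$ given distinct ranks with probability $(1+o(1))N^{-q}$. Since $L^m=N^n$, the joint factorial moments of the counts in disjoint bounded boxes converge to those of a Poisson process of unit density on $\mathbb R_+^m$. So the points converge to this process.

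Fix $K$, and imagine that A keeps proposing her best untouched alternative for $KL$ steps. Then $t\leq a_t\leq mt$. She skips only alternatives proposed by others, and the expected number of these among her best $mKL$ is $O(L^2/N)=o(L)$. Thus $a_t=t+o(L)$ uniformly, in probability.

In the limit, therefore, a point with $x<\min_jb_j$ is proposed by A at time $x$ and has closing time $\max_jb_j$. Any other point is skipped and has closing time $\max(x/\alpha,\max_jb_j)$. The agreement is the point with the earliest closing time. The points with closing time at most $u$ fill the bounded region
\[
\Omega_u=\{\max_jb_j\leq u\}\cap\big(\{x\leq\alpha u\}\cup\{x<\min_jb_j\}\big).
\]
Almost surely there are no ties among the coordinates or among the closing times, so the rescaled agreement converges in distribution to this limit. Using \eqref{alpha}, we find
\begin{align*}
|\Omega_u|&=u^m\Big(\alpha+\int_\alpha^1(1-x)^n\,dx\Big)=\kappa u^m,\\
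\int_{\Omega_u}x&=u^{m+1}\Big(\frac{\alpha^2}{2}+\frac{\alpha(1-\alpha)^m}{m}+\frac{(1-\alpha)^{m+1}}{m(m+1)}\Big)=\frac{m}{m+1}\,\alpha\kappa u^{m+1}.
\end{align*}
The mean energy of A in the limit is then
\begin{equation}\label{vm}
v_m=\int_0^\infty m\alpha\kappa u^me^{-\kappa u^m}du=\alpha\,\kappa^{-1/m}\,\Gamma\Big(1+\frac1m\Big).
\end{equation}

The averages converge as well. The game ends by step $t+1$ if one of the alternatives $1,\dots,\lfloor\alpha t\rfloor$ is among the best $t$ of every sincere player. By \eqref{NA}, this fails with probability at most $\exp(-\lfloor\alpha t\rfloor t^n/L^m)$. Every player's energy is at most $m$ times the number of steps, so the rescaled energies are uniformly integrable. Hence the patient strategy gives $\overline{\epsilon_A}\sim v_mL$, and for $m=2$ we obtain \eqref{two}.

\subsection{Optimality of the Best Reply}

Player A has many other strategies. She could hold back her favourites, propose bad alternatives to gain time, or follow which alternatives are close to becoming offers. We now show that none of this improves on $v_m$. As in the verification arguments of optimal stopping \cite{CRS}, we construct a potential that starts at $v_m$ and cannot be driven down on average.

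\paragraph{The potential}
For $\theta\geq0$ and $x>0$, define
\[
\Phi(\theta,x)=x\theta^n+\frac{(\theta-x)_+^m}{m},
\qquad
\sigma(\theta,x)=\min\big\{1,\;e^{\Phi(\theta,x)-\Phi(x/\alpha,x)}\big\}.
\]
A dot will denote the derivative in $\theta$. We have $\sigma=1$ exactly when $x\leq\alpha\theta$, and
\begin{equation}\label{dots}
\dot\Phi=nx\theta^{n-1}+(\theta-x)_+^n,
\qquad
\dot\sigma=\sigma\dot\Phi\,\one[x>\alpha\theta]\quad(x\neq\alpha\theta).
\end{equation}
The equation for $\alpha$ and the identity $\Phi(x/\alpha,x)=\kappa(x/\alpha)^m$ give
\begin{equation}\label{ident}
\int_0^{\alpha\theta}\dot\Phi\,dx=\theta^m\Big(\frac{n\alpha^2}{2}+\frac{1-(1-\alpha)^m}{m}\Big)=\frac{\theta^m}{m},
\qquad
\int_0^\infty\sigma(0,x)\,dx=v_m .
\end{equation}
Fix $K\geq1$ and let $T=\lfloor KL\rfloor$. For $\theta\leq K$ and $x\geq2K$ we have $\Phi(x/\alpha,x)-\Phi(\theta,x)\geq x((2K)^n-K^n)\geq x$. Thus
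\begin{equation}\label{tail}
\sigma(\theta,x)\leq e^{-x}\qquad(\theta\leq K,\ x\geq2K).
\end{equation}

Now fix any strategy of A. If the game ends before step $T$ is complete, let all players continue to propose, with A following any allowed rule. We generate the sincere lists as they are read. In step $t$, player $j$ draws $U_{j,t}$ uniformly from all $N$ alternatives. He proposes it if he has not done so before, and otherwise makes a uniformly random allowed proposal. This gives the correct distribution.

Let $\mathcal F_t$ contain the coins of A and everything up to and including her proposal $a_t$. Let $y_t$ be the energy of the best offer after step $t$, divided by $L$, with $y_t=\infty$ if there is no offer. The potential is
\[
X_t=\int_0^{y_t}\sigma(t/L,x)\,dx .
\]
It satisfies $X_t\leq y_t$, and $X_t\leq2K+1$ for $t\leq T$ by \eqref{tail}. Since $P(y_0\leq x)\leq xL/N$, we also have $\E X_0\to v_m$.

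Let $z=\epsilon_A/L$. Let $\tau$ be the last step in which the game is still open after the proposal of A, with $\tau=0$ if there is none. Then $\{\tau\geq t\}\in\mathcal F_t$. Define the loss from being caught by
\[
R_t=\one[\text{A is caught in step }t]\int_0^z\big(1-\sigma(t/L,x)\,\one[x<y_{t-1}]\big)\,dx .
\]
If A accepts, she does so in step $\tau+1$, and $z\geq y_\tau\geq X_\tau$. If she is caught, this happens in step $\tau$. In that case $y_\tau\leq\min(z,y_{\tau-1})$, so $z\geq X_\tau+R_\tau$. Using only $z\geq0$ when $\tau>T$, we obtain in all cases
\begin{equation}\label{tele}
z\geq X_0+\sum_{t=1}^T\one[\tau\geq t]\,(X_t-X_{t-1}+R_t)-(2K+1)\,\one[\tau>T].
\end{equation}

We need two estimates for the terms of this sum. From now on $\theta=t/L$, and all error bounds are uniform in $t\leq T$, in $x$ and in the strategy.

\paragraph{Good offers arrive slowly}
On the event $\{y_{t-1}>x\}$, we claim that
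\begin{equation}\label{rate1}
L\,P(y_t\leq x\mid\mathcal F_t)\leq nx\theta^{n-1}+\rho_t(x),
\end{equation}
where $\rho_t(x)\geq0$ and $\E\rho_t(x)\leq(1+x)\,o(1)$.

Let $G$ count the alternatives of energy at most $xL$ that at least $n-1$ sincere players have proposed before step $t$. A union bound and \eqref{NA} give
\[
\operatorname{Var}G\leq\E G\leq xL\,n(t/N)^{n-1}=\frac NL\,nx\theta^{n-1}.
\]
Alternatives lacking exactly one sincere proposal contribute at most $(1+O(L/N))\,G/N$ to the conditional probability in \eqref{rate1}. Those lacking two or more contribute, on average, at most $xL\binom n2N^{-2}((t+1)/N)^{n-2}=O(x/L^2)$. The standard deviation of $LG/N$ is $O(\sqrt{xL/N})$, and the claim follows.

\paragraph{Being caught cannot be avoided}
On the event $\{\tau\geq t\}$, and for $0\leq x\leq K$, we claim that
\begin{equation}\label{rate2}
L\,P(\text{A is caught in step }t,\ z>x\mid\mathcal F_t)\geq(\theta-x)_+^n-\rho'_t(x),
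\end{equation}
where $\rho'_t(x)\geq0$ and $\E\rho'_t(x)=o(1)$.

For $s\leq t$, put $w_s=\one[a_s>xL]$. Let $H_s$ indicate that at least $n-1$ players $j$ have $a_s\in\{U_{j,s},\dots,U_{j,t-1}\}$. Whatever $a_s$ is, the probability $\pi_s=\E[H_s\mid\mathcal F_s]$ is the same number. It is nonincreasing in $s$, and
\[
\pi_s=(1+o(1))\,n\Big(\frac{t-s}{N}\Big)^{n-1},
\]
with $\pi_s=1$ if $n=1$. The proposals of A are distinct, so at most $xL$ of the weights $w_s$ vanish. Therefore
\begin{equation}\label{rearr}
\sum_{s\leq t}w_s\pi_s\geq\sum_{xL<s\leq t}\pi_s=\frac NL\big((\theta-x)_+^n+o(1)\big).
\end{equation}
For $s<s'$, condition on $\mathcal F_{s'}$ and apply \eqref{NA} to the remaining draws, viewed as subsets of size one. Since $a_s\neq a_{s'}$,
\[
\E\big[w_s(H_s-\pi_s)\,w_{s'}(H_{s'}-\pi_{s'})\mid\mathcal F_{s'}\big]
=w_sw_{s'}\operatorname{Cov}(H_s,H_{s'}\mid\mathcal F_{s'})\leq0 .
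\]
Hence $W=\sum_{s\leq t}w_sH_s$ satisfies
\begin{equation}\label{conc}
\E\Big(W-\sum_{s\leq t}w_s\pi_s\Big)^2\leq\sum_{s\leq t}\pi_s=O(N/L).
\end{equation}
If $\tau\geq t$, each alternative counted by $W$ lacks exactly one sincere proposal. The missing player makes it in step $t$ with probability at least $1/N$. Independently, with probability $1-O(L/N)$, no other sincere player proposes any of $a_1,\dots,a_t$ in that step. The alternative is then the agreement. These events are disjoint for different alternatives, so the probability in \eqref{rate2} is at least $(1-O(L/N))\,W/N$. Since $N/L\to\infty$, the claim follows from \eqref{rearr} and \eqref{conc}.

\paragraph{The drift}
Write $y=y_{t-1}$ and $\sigma=\sigma(\theta,x)$. Then
\[
X_t-X_{t-1}=\int_0^y\big(\sigma-\sigma(\theta-1/L,x)\big)\,dx-\int_0^y\sigma\,\one[y_t\leq x]\,dx .
\]
By \eqref{dots}, \eqref{tail} and dominated convergence, $\theta\mapsto\dot\sigma(\theta,\cdot)$ is continuous from $[0,K]$ to the integrable functions of $x$. So the first integral is $L^{-1}\big(\int_0^y\dot\sigma\,dx+o(1)\big)$. We apply \eqref{rate1} to the second integral, and \eqref{rate2} to $R_t$, whose integrand is nonnegative. On $\{\tau\geq t\}$ this yields
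\begin{align*}
L\,\E[X_t-X_{t-1}+R_t\mid\mathcal F_t]
&\geq\int_0^y\big(\dot\sigma-nx\theta^{n-1}\sigma\big)\,dx\\
&\quad+\int_0^\theta\big(1-\sigma\,\one[x<y]\big)(\theta-x)^n\,dx-\rho''_t\\
&=\frac{\theta^m}{m}-\int_0^{\min(y,\alpha\theta)}\dot\Phi\,dx-\rho''_t\;\geq\;-\rho''_t .
\end{align*}
Here $\rho''_t\geq0$ collects the integrated errors, and $\E\rho''_t=o(1)$ by \eqref{tail}. The last line uses \eqref{dots} and \eqref{ident}. The sum in \eqref{tele} has at most $KL$ terms, so its mean is at least $-o(1)$.

Finally, A is caught at most once. Summing \eqref{rate2} with $x=0$ over $t$ gives $1\geq P(\tau>T)\,K^m/m-o(1)$. Thus \eqref{tele} implies
\[
\E z\geq v_m-\frac{m(2K+1)}{K^m}-o(1).
\]
Letting $K\to\infty$, and recalling Section 3.1, we have proved our main result.

\begin{result}\label{r2}
Fix $m\geq2$. Against $m-1$ sincere players, the minimum of the average energy over all strategies is
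\[
(v_m+o(1))\,N^{1-1/m},\qquad
v_m=\frac{\alpha\,\Gamma(1+1/m)}{\big(\alpha+(m-1)\alpha^2/2\big)^{1/m}},
\]
where $\alpha\in(0,1)$ solves $(1-\alpha)^m=\binom m2\alpha^2$. The patient strategy attains the constant $v_m$.
\end{result}

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\hline
$m$ & $\alpha$ & sincere & ground state & best reply\\
\hline
2 & 0.500 & 0.665 & 0.627 & 0.560\\
3 & 0.322 & 0.595 & 0.541 & 0.382\\
5 & 0.188 & 0.551 & 0.478 & 0.226\\
10 & 0.092 & 0.523 & 0.431 & 0.107\\
\hline
\end{tabular}
\caption{The threshold $\alpha$, and the limiting average energy of A in units of $N^{1-1/m}$.}
\end{table}

The improvement is strict for every $m$. Indeed, $(1-1/m)^{m-1}\leq1/2$ implies $\alpha\leq1/m$. Together with $\kappa>\alpha$, this gives $\alpha\kappa^{-1/m}<m^{1/m}/m<(m+1)/(2m)$. So, for every fixed $m$ and large $N$, sincere play is not an equilibrium.

The advantage grows with the number of players (Table 1). If $m\to\infty$ after $N\to\infty$, then \eqref{alpha} gives $m\alpha\to\omega$, where $e^{-\omega}=\omega^2/2$, so $\omega\approx0.901$. Hence $v_m\sim\omega/m$, whereas the sincere constant tends to $1/2$.

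\subsection{Coalition Solution}

A lone player is limited because each of her proposals may catch her. Allies can remove this risk by making sure that they do not all propose the same alternative. Let $k$ players, with $2\leq k<m$, pool their lists and coordinate against $n=m-k$ sincere players. A \emph{round} is one turn of every player.

Let $O_t$ be the set of alternatives among the best $t$ of every sincere player. Let $M_t$ be the smallest total energy of the coalition on $O_t$, with $M_t=kN$ if $O_t$ is empty. Suppose that $t/N\to\lambda>0$. The set $O_t$ is independent of the coalition's lists, and $|O_t|/N\to\lambda^n$ in probability by \eqref{NA}. The Poisson limit of Section 3.1, now in dimension $k$ and with density $\lambda^n$, gives
\[
P(M_t>xN^{1-1/k})\to\exp(-\lambda^nx^k/k!).
\]
By \eqref{NA} we also have $P(M_t>kr)\leq\exp(-r^kN^{1-k}(t/N)^n)$ for integers $r\leq N$. So the averages converge:
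\begin{equation}\label{Mt}
\E M_t/k\sim g_k\,\lambda^{-n/k}N^{1-1/k}.
\end{equation}
It remains to find how long the coalition can wait.

Split the alternatives into $k$ blocks of size at most $\lceil N/k\rceil$, one for each member. For $t=N-\lceil N/k\rceil-1$ rounds, each member proposes only outside her block, so no agreement is possible. The coalition then selects its best element of $O_t$, if there is one. In the next round, the members who have not yet proposed it do so, and the others make one more proposal outside their blocks. Only the selected alternative can become the agreement. This attains \eqref{Mt} with $\lambda=1-1/k$.

Conversely, take any strategy and fix $0<\delta<1/(2k)$. If the game is open after round $\lceil(1-1/k+\delta)N\rceil$, each member has at most $(1/k-\delta)N$ alternatives left. So at least $k\delta N$ alternatives have been proposed by all members. Given the history, and for large $N$, each of them belongs to $O_{t'}$ with probability at least $(\delta/2)^n$, where $t'=\lfloor(1-1/k+2\delta)N\rfloor$. By \eqref{NA}, the game ends by round $t'$ except with exponentially small probability. The coalition's average total energy is therefore at least $\E M_{t'}-o(1)$. Letting $\delta\to0$ in \eqref{Mt}, we obtain the matching bound.

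\begin{result}\label{r3}
Fix $2\leq k<m$. For $k$ players who pool their lists and coordinate against $m-k$ sincere players, the minimum average energy per member is
\[
(1+o(1))\,\frac{k!^{1/k}}{k}\,\Gamma\Big(1+\frac1k\Big)\Big(\frac{k}{k-1}\Big)^{(m-k)/k}N^{1-1/k}.
\]
\end{result}

Two allies thus obtain energy of order $\sqrt N$ against any fixed number of sincere players, the same order as if they were alone at the table.

\subsection{Equilibrium Solutions}

When $m\geq3$, the opponents of any player can wait together, and the protection of Result \ref{r1} is lost. We use this as a threat, in the manner of the folk theorems of repeated games. The threat enforces a chain of shortlists, a procedure studied for two parties in \cite{CEK}.

Fix $\gamma_1,\dots,\gamma_m\geq0$ with sum $1$. Number the players so that $\gamma_m\geq1/m$; this numbering need not be the speaking order. Let $N$ be large and put $\delta=1/(54m)$. Give the players disjoint, publicly ordered sets of $\lfloor N/(2m)\rfloor$ alternatives each, called \emph{fillers}. The remaining alternatives form a set $S_0$ of size $\ell_0\geq N/2$. Put
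\[
\ell_j=\big\lceil\delta^jN^{1-\gamma_1-\dots-\gamma_j}\big\rceil\quad(1\leq j<m),\qquad \ell_m=1,\qquad T=\Big\lfloor\frac{N}{4m}\Big\rfloor .
\]
Then $\ell_j\leq\ell_{j-1}/(18m)$ for all $j$, and $\ell_1+\dots+\ell_m<T$.

Play proceeds in phases $j=1,\dots,m$, where phase $j$ lasts $\ell_j$ rounds. In it, player $j$ proposes her $\ell_j$ best elements of $S_{j-1}$, which form $S_j$. Everybody else proposes his next filler. The game ends with the single element of $S_m$.

By the symmetry of the later players' lists, the agreement is uniform on $S_j$ given the first $j$ lists. Also, $S_{j-1}$ is independent of the list of player $j$, so her $i$-th best element of it has mean energy $i(N+1)/(\ell_{j-1}+1)$. Hence
\begin{equation}\label{short}
\overline{\epsilon_j}=\frac{(\ell_j+1)(N+1)}{2(\ell_{j-1}+1)}=\Theta(N^{1-\gamma_j}).
\end{equation}

Player $j$ commits a \emph{breach} if she proposes outside $S_{j-1}$ in her own phase, or fails to propose her next filler in another phase. Breaches are public. After her first breach, the others propose only their fillers until she has made $T$ proposals. The next speaker then draws one of these $T$ proposals, say $i$, uniformly at random, and proposes it. If he has proposed it before, he instead proposes its image under a public injection from the $T$ proposals into the untouched alternatives. There are at least $N-m(T+1)\geq T$ of those. Either way everybody learns $i$. Each following speaker proposes $i$ if he still can, and his next filler otherwise. So $i$ is agreed before player $j$ speaks again. After deviations by several players, behaviour is arbitrary.

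Suppose that only player $j$ deviates. Before the lottery, a filler can be proposed only by its owner and by player $j$. Since $m\geq3$, it cannot be agreed. The lottery, if reached, gives her conditional mean energy at least $T/2$.

If $j=m$, every outcome other than the lottery lies in the prescribed set $S_{m-1}$. If $j<m$, the only other outcome is the alternative that the later players select from her shortlist $S'_j\subseteq S_{j-1}$. We set $S'_j=S_j$ if she commits a breach before completing it. The later players have proposed only fillers up to then, so $S'_j$ is independent of their lists, and their selection is uniform on $S'_j$. Since $S_j$ consists of her best $\ell_j$ elements of $S_{j-1}$, in both cases her average energy is at least
\[
\E\Big[\frac1{\ell_j}\sum_{i\in S_j}\min(\epsilon_{i,j},T/2)\Big],
\]
where $\epsilon_{i,j}$ is her energy for alternative $i$.

Her gain is thus at most $N$ times the probability that fewer than $\ell_j$ elements of $S_{j-1}$ have energy at most $T/2$ for her. The number of such elements is hypergeometric, with mean at least $\ell_{j-1}/(9m)$. By Hoeffding's inequality \cite{Hoeffding}, a hypergeometric count in a sample of size $\ell$ falls below its mean by $d\ell$ or more with probability at most $e^{-2d^2\ell}$. So the gain is at most $N\exp(-2\ell_{j-1}/(18m)^2)$. Since $\ell_{j-1}\geq\delta^{m-1}N^{1/m}$, this and \eqref{short} prove the following.

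\begin{result}\label{r4}
Fix $m\geq3$ and $\gamma_1,\dots,\gamma_m\geq0$ with sum $1$. There is $c>0$ such that, for all large $N$, the game has an $\eta$-equilibrium with $\eta=\exp(-cN^{1/m})$ in which player $j$ has average energy $\Theta(N^{1-\gamma_j})$. In particular, one player can have bounded average energy while all the others have average energy of order $N$.
\end{result}

These equilibria are approximate, and we do not claim that their threats are credible. The sum of the exponents $\gamma_j$ cannot exceed $1$ under any procedure. Indeed, by Markov's inequality, all players have $\epsilon_j\leq2m\overline{\epsilon_j}$ with probability at least $1/2$. An alternative this good exists with probability at most $N\prod_j(2m\overline{\epsilon_j}/N)$. Hence $\prod_j\overline{\epsilon_j}\geq N^{m-1}/(2(2m)^m)$.

\section{Conclusion}

For a fixed number of players with independent uniform lists, we have determined to leading order how much can be gained against sincere negotiators. A lone player should concede only what nobody has asked for, and should accept an offer of energy $\epsilon$ only from time $\epsilon/\alpha$ onwards. She gains a factor of order $m$, and no strategy gains more. A coalition can wait without risk, and so it gains a power of $N$.

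Two questions remain open. For two players, the equilibrium energy per player lies asymptotically between $\sqrt{\pi N/8}$ and twice this value, but we do not know which constants occur. For more players, we do not know whether the inequality allowed by Result \ref{r4} survives when all threats must be credible.

\end{document}
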